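# The Failure Probability of Pseudo-Wigner Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how often the spectrum of an $N\times N$ symmetric sign matrix with $k$-wise independent entries can be more than $\varepsilon$ away from the semicircular law in the Kolmogorov distance. For fixed $k$, fixed small $\varepsilon$ and growing $N$, we show that the worst-case probability lies between constant multiples of $N^{-2\lfloor(1\pm\eta)k\varepsilon/4\rfloor}$, where $\eta\to0$ as $\varepsilon\to0$. The bounds match unless $k\varepsilon/4$ is within a factor $1\pm\eta$ of an integer. In particular, independence of order $(4+o(1))/\varepsilon$ is necessary and sufficient to guarantee precision $\varepsilon$ with probability tending to one. This gives the limit to which the general guarantees of Soloveychik, Xiang and Tarokh can be improved at fixed small precision, and it corrects their constants.

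## I. Introduction

The scaled spectrum of a large symmetric matrix of independent fair signs is close to the semicircular law with overwhelming probability [1]. Such a matrix consumes about $N^2/2$ random bits. Soloveychik, Xiang and Tarokh [2] proposed to require only that every $k$ entries be independent. They called the resulting ensembles *pseudo-Wigner* and built them from dual BCH codes with $O(k\log N)$ bits. Later papers treated the spectral norms of these ensembles [3] and particular circulant constructions [4], [5].

A guarantee for a pseudo-random matrix has two parameters, the precision $\varepsilon$ and the probability of missing it. Theorems 1 and 2 of [2] address both. For fixed $r$ and $\gamma$, they assert that $2\gamma r$-wise independence gives precision $1/r$ except with probability $N^{-2\gamma+o(1)}$. We ask for the best possible statement of this kind.

For functions of the sum of the bits, such questions are well studied. Benjamini, Gurel-Gurevich and Peled [6] and Peled, Yadin and Yehudayoff [7] used linear programming duality and the classical moment problem to bound extremal probabilities under $k$-wise independence. Bun and Steinke [8] obtained lower bounds on tail probabilities by duality. In these problems, symmetry leaves a single real variable. For a matrix it leaves the signed counts of all graphs with at most $k$ edges, and a counterexample must reproduce all their means while its spectrum is wrong. Alon and Nussboim [9] constructed $k$-wise independent graphs with various atypical combinatorial properties. We know of no earlier determination of the failure exponent for the spectral distribution.

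Our results, all for fixed $k$ and fixed small $\varepsilon$, are the following. First, we bound the failure probability from above by $O(N^{-2\lfloor(1-\eta)k\varepsilon/4\rfloor})$, where $\eta\to0$ with $\varepsilon$. This is a short application of Selberg's polynomials. Second, and this is the main result, we prove the same bound from below with $1+\eta$ in place of $1-\eta$. The exponent is therefore a staircase: each factor $N^{-2}$ costs about $4/\varepsilon$ further orders of independence. Third, we deduce that the constants stated in [2] cannot hold. For large fixed $r$, a $2r$-independent ensemble can miss precision $1/r$ with probability bounded away from zero.

For the lower bound, we resample a small fraction of the entries of a Wigner matrix so that its eigenvalues gather near the nodes of a Gaussian quadrature. We arrange that every short signed subgraph count keeps a mean of the order of its usual fluctuation. We then complete this distribution to an exactly $k$-wise independent one. The completion starts from the duality and hypercontractivity argument of O'Donnell and Zhao [10]. That argument alone loses a factor $N$ on half of each step of the staircase, and we remove the loss by a further use of positivity.

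Section II fixes the notation and Section III states the results. Section IV constructs the resampled matrices, and Section V completes them to pseudo-Wigner ensembles. We conclude in Section VI. The longer proofs are in the appendices.

## II. Notation

**Spectra.** Let $S_N$ be the set of symmetric $N\times N$ matrices with entries $\pm1$. For $\mathbf A\in S_N$, let $\mu_{\mathbf A}$ be the empirical spectral measure of $\mathbf A/\sqrt N$. Let $\sigma_t$ be the centered semicircular law of variance $t$, and let $\sigma=\sigma_1$, which is supported on $[-2,2]$. We write $m_l(\mu)$ for the $l$-th moment of $\mu$, $F_\mu$ for its distribution function, and
$$\Delta(\mu)=\sup_x|F_\mu(x)-F_\sigma(x)|,\qquad \Delta(\mathbf A)=\Delta(\mu_{\mathbf A}).$$
The scaling in [2] differs by a factor of two, which does not affect $\Delta$. Constants in estimates as $N\to\infty$ may depend on all fixed parameters.

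**Graphs and polynomials.** A graph $H$ is a set of pairs from $\{1,\dots,N\}$. It has $|H|$ edges, and its set $V(H)$ of non-isolated vertices has size $v(H)$. A *figure-eight* is a union of two cycles, its *lobes*, with exactly one common vertex. We put $\chi_H(\mathbf A)=\prod_{f\in H}A_f$.

A function $Q$ on $S_N$ is identified with its multilinear polynomial, so that $Q(0)$ is its uniform mean. We write $\|Q\|$ for its uniform $L^2$ norm and $\partial_H$ for the derivative in all the variables of $H$. Hypercontractivity gives [10, Lemma 2.1]
$$\|Q\|\le e^kQ(0)\qquad\text{if } Q\ge0 \text{ on } S_N \text{ and }\deg Q\le k.\tag{1}$$

**Free cumulants.** For a real polynomial $p$ in the variable $x$, let $\tau(p)=\int p\,d\sigma$. The *law* of $p$ is the image of $\sigma$ under $p$. We write $\kappa(p_1,\dots,p_q)$ for the free cumulants with respect to $\tau$, and $p^{[j]}$ for $j$ consecutive arguments equal to $p$.

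We use two cases of the formula for cumulants of products [11, Theorem 11.12]. The number $\kappa(x^{l_1},\dots,x^{l_q})$ counts the non-crossing pairings of $\sum l_i$ points that connect the $q$ consecutive intervals of lengths $l_i$. Also,
$$\kappa(p^2,T^{[j]})=\kappa(p,p,T^{[j]})+\sum_{i=0}^j\kappa(p,T^{[i]})\,\kappa(p,T^{[j-i]}).\tag{2}$$

The free convolution $\mu=\nu\boxplus\sigma_t$ is obtained by adding $t$ to the second free cumulant of $\nu$. It is weakly continuous in $\nu$, and its Cauchy transform $G_\mu(z)=\int(z-x)^{-1}d\mu$ satisfies [12]
$$G_\mu(z)=G_\nu\big(z-tG_\mu(z)\big).\tag{3}$$

Finally, $Z$ is a standard normal variable and $h_n$ is the monic Hermite polynomial of degree $n$ for its law.

## III. Failure Probability of Pseudo-Wigner Ensembles

**Definition 1** ([2]). A *$k$-independent pseudo-Wigner ensemble* is a subset of $S_N$ such that, under the uniform measure on it, any $k$ entries on or above the diagonal are independent fair signs.

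**Definition 2.** The *failure probability* $p_N(k,\varepsilon)$ is the maximum of $\mathbb P[\Delta(\mathbf A)>\varepsilon]$ over all $k$-independent pseudo-Wigner ensembles in $S_N$.

In the next two theorems,
$$\eta=C_0\big(\log(1/\varepsilon)\big)^{-1/6},$$
where $C_0$ is a sufficiently large absolute constant. The absolute constant $\varepsilon_0>0$ is sufficiently small, and in particular $\eta<1$ for $\varepsilon<\varepsilon_0$.

**Theorem 1.** *For every $0<\varepsilon<\varepsilon_0$ and $k\ge1$ there is $c_1=c_1(k,\varepsilon)$ such that, for all large $N$,*
$$p_N(k,\varepsilon)\le c_1N^{-2\lfloor(1-\eta)k\varepsilon/4\rfloor}.$$

*Proof.* See Appendix A. ∎

**Theorem 2.** *For every $0<\varepsilon<\varepsilon_0$ and $k\ge1$ there is $c_2=c_2(k,\varepsilon)>0$ such that, for all large $N$,*
$$p_N(k,\varepsilon)\ge c_2N^{-2\lfloor(1+\eta)k\varepsilon/4\rfloor}.$$

The proof occupies Sections IV and V. The two theorems immediately give the following.

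**Corollary 1.** *Let $\lambda>0$ not be a multiple of $4$. For every fixed $\varepsilon$ that is small enough in terms of $\lambda$,*
$$p_N\big(\lceil\lambda/\varepsilon\rceil,\varepsilon\big)=\Theta\big(N^{-2\lfloor\lambda/4\rfloor}\big),\qquad N\to\infty.$$
*The least $k$ for which $\lim_Np_N(k,\varepsilon)=0$ equals $(4+o(1))/\varepsilon$ as $\varepsilon\to0$.*

**Remark 1.** Fix $\gamma$, and then fix $r$ large. Theorem 2 gives $p_N(2\gamma r,1/r)\ge c_2N^{-2\lfloor\gamma/2\rfloor}$, and for odd $\gamma$ this is the exact order. Theorems 1 and 2 in the arXiv version of [2] would give $O(N^{-2\gamma(1-\alpha)})$ for every $\alpha\in(0,1)$, so they do not hold as stated. The last step of the proof there replaces a large multiple of $1/r$ by $1/r$. Their form is nevertheless correct, since Theorem 1 above recovers it for fixed $r$ with different constants.

## IV. A Construction of Sign Matrices with a Spectral Spike

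Throughout this section $J$ is a large fixed integer, which will be about $2/\varepsilon$. Set
$$m=\lfloor J/2\rfloor,\qquad \rho=\cos\frac{\pi}{m+2}.$$

### A. Admissible Polynomials

We would like to move the eigenvalues of a Wigner matrix by a polynomial $T$. Matching the low moments of $T$ controls short cycles. To control other short graphs, we also need conditions on the joint law of $x$ and $T$.

**Definition 3.** An odd polynomial $T$ is *admissible* if $\tau(T^2)=1$, $\tau(xT)=\rho$, and for all $p,p'\in\{x,T\}$,
$$\kappa(p,T^{[j]})=0\quad(2\le j<J),\qquad \kappa(p,p',T^{[j]})=0\quad(3\le j<J).\tag{4}$$

**Lemma 1.** *Let $\nu$ be a symmetric probability measure on $[-2,2]$ with infinite support, whose moments up to order $J+1$ are those of $\sigma$. Then $\nu$ is a weak limit of laws of admissible polynomials, each of which has the same moments as $\nu$ up to order $2J$.*

*Proof.* The proof couples $\nu$ with $\sigma$ by a random step on $SU(2)$. It is given in Appendix B. ∎

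### B. Resampling

Keeping the entries equal to $\pm1$ introduces noise. To preserve a spike of mass of order $1/J$, we need this noise to have variance $o(1/J)$. We achieve this by changing essentially only those entries on which the desired perturbation is unusually large. By a trigonometric polynomial we mean here a finite linear combination of functions $e^{i\omega y}$ with real $\omega$.

**Lemma 2.** *There are real trigonometric polynomials $g_0$, odd, and $g_1$, even, with the following properties. The rule $g(\xi,y)=g_0(y)+\xi g_1(y)$ satisfies $|g(\pm1,y)|\le1$. The numbers $\alpha=\mathbb Eg_1(Z)$ and $\beta=\mathbb E[Zg_0(Z)]$ satisfy*
$$(\alpha,\beta)=c\,\big(\rho,\sqrt{1-\rho^2}\big),\qquad 0<t:=1-c^2\le\frac{C}{J\sqrt{\log J}},$$
*where $c>0$ and $C$ is absolute.*

*Proof.* Put $L=\sqrt{\log J}$, and start from $g_0(y)=\operatorname{sign}(y)1_{|y|>L}$ and $g_1(y)=1_{|y|\le L}$. For this rule,
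$$\beta>L(1-\alpha),\qquad \beta>\frac1{2\sqrt J}.$$
Restrict both functions to a long symmetric interval, extend them periodically, and take Fejér means of high order. This preserves the parities, the bound $|g|\le1$ and the two strict inequalities.

Now take convex combinations with the rule $g(\xi,y)=\xi$. They all satisfy $\beta\ge L(1-\alpha)$, and the ratio $\beta/\alpha$ takes every value in $[0,1/(2\sqrt J)]$. Choose the value $\tan(\pi/(m+2))=O(1/J)$. Then $t\le2(1-\alpha)\le2\beta/L$, as required. Bessel's inequality gives $c^2<\mathbb Eg(\xi,Z)^2\le1$ for an independent fair sign $\xi$. It is strict because $g$ is bounded and $\beta\ne0$. ∎

We fix this rule. Let $\boldsymbol\Xi$ be a symmetric matrix with zero diagonal and independent fair signs $\xi_f$ above it. For a pair $f$ and a polynomial $p$, set
$$W_f[p]=\sqrt N\,p\big(\boldsymbol\Xi/\sqrt N\big)_f,$$
so that $W_f[x]=\xi_f$. Given an admissible $T$, write $T=\rho x+\sqrt{1-\rho^2}\,u$. Then $\tau(xu)=0$, $\tau(u^2)=1$ and $\alpha x+\beta u=cT$. Put $Y_f=W_f[u]$.

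**Definition 4.** The *resampled matrix* associated with $T$ is the random $\mathbf A\in S_N$ whose entries on and above the diagonal are independent given $\boldsymbol\Xi$, with fair diagonal entries and
$$\mathbb E[A_f\mid\boldsymbol\Xi]=g(\xi_f,Y_f).$$

Write $\kappa_q=\kappa((cT)^{[q]})$. This vanishes for odd $q$ and for $3\le q\le J+1$. Call a graph $b$ *long* if it is a cycle or a figure-eight with $J\le|b|<2J$. For a long graph with $q$ edges, set
$$D(b)=\begin{cases}\kappa_qN^{1-q/2},& b\text{ a cycle},\\ 2\kappa_qN^{1-q/2},& b\text{ a figure-eight}.\end{cases}$$

**Proposition 1.** *Let $\mathbf A$ be the resampled matrix of an admissible $T$. Fix an integer $s\ge0$ and let $|H|<(s+1)J$. As $N\to\infty$, the following hold.*

*(a) $\mathbb E\chi_H(\mathbf A)=O(N^{s-v(H)/2})$.*

*(b) If $s\ge1$, then*
$$\mathbb E\chi_H(\mathbf A)=\sum_{\{b_1,\dots,b_s\}}D(b_1)\cdots D(b_s)\,\mathbb E\chi_{H\setminus\bigcup b_i}(\mathbf A)+O(N^{s-1-v(H)/2}),$$
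*where the sum is over sets of $s$ edge-disjoint long subgraphs of $H$.*

*(c) $\mathbb E\mu_{\mathbf A}$ converges weakly to $\operatorname{law}(cT)\boxplus\sigma_t$.*

*Proof.* See Appendix C. ∎

### C. The Spike

**Proposition 2.** *There is an admissible $T$ whose resampled matrix satisfies, with an absolute constant $C$,*
$$\liminf_{N\to\infty}\mathbb E\Delta(\mathbf A)\ge\frac2J\big(1-C(\log J)^{-1/6}\big).$$

*Proof.* Let $n$ be the least odd integer with $2n-1\ge J+1$. The Gaussian quadrature
$$\nu_G=\frac2{n+1}\sum_{j=1}^n\sin^2\frac{\pi j}{n+1}\;\delta_{2\cos(\pi j/(n+1))}$$
has the moments of $\sigma$ up to order $2n-1$. Hence Lemma 1 applies to $\nu=(1-1/J)\nu_G+\sigma/J$. This measure has an atom at zero of mass $a=4/J+O(J^{-2})$.

Let $\mu$ be the free convolution of $\sigma_t$ with the dilation of $\nu$ by $c$. Set
$$y=(ta^2)^{1/3},\qquad P=\int\frac{y^2}{x^2+y^2}\,d\mu(x).$$
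By symmetry, $G_\mu(iy)=-iP/y$. Keeping only the atom on the right-hand side of (3) gives
$$\frac Py\ge\frac a{y+tP/y},\qquad\text{that is,}\qquad P+\frac{tP^2}{y^2}\ge a.$$
Thus either $P\ge a$ or $P\ge a-ta^2/y^2=a-y$.

The integrand defining $P$ has total variation $2$. Its integral against $\sigma$ is at most $y$, because the density of $\sigma$ is at most $1/\pi$. Therefore $P\le y+2\Delta(\mu)$, and
$$\Delta(\mu)\ge\frac a2-y=\frac2J\big(1-O((\log J)^{-1/6})\big).$$
The functional $\Delta$ is convex and weakly lower semicontinuous. The claim follows from Proposition 1(c) once the law of $T$ is close enough to $\nu$. ∎

## V. Completion to a Pseudo-Wigner Ensemble

The resampled matrix is not itself $k$-wise independent. The next result controls the weight with which it can occur inside a $k$-wise independent distribution.

**Proposition 3.** *Let $\mathbf A$ be the resampled matrix of an admissible polynomial, and fix $k$. There is a constant $C$, independent of $N$, such that every $Q\ge0$ on $S_N$ of degree at most $k$ satisfies*
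$$\mathbb EQ(\mathbf A)\le CN^{2\lfloor k/(2J)\rfloor}Q(0).$$

*Proof.* Normalize $Q(0)=1$, so that $\|Q\|\le e^k$, and put $s=\lfloor k/J\rfloor$. All operators below act on multilinear polynomials of degree at most $k$. Parseval's identity and the Cauchy–Schwarz inequality give
$$\Big\|\sum_Hc_H\partial_H\Big\|\le2^{k/2}\Big(\sum_Hc_H^2\Big)^{1/2}.\tag{5}$$
Let $\mathcal E=\sum_{|H|\le k}\mathbb E\chi_H(\mathbf A)\,\partial_H$. Monomials containing a diagonal entry of $\mathbf A$ have mean zero, so Taylor's formula gives
$$(\mathcal EQ)(\mathbf B)=\mathbb EQ(\mathbf A+\mathbf B).$$
Each isomorphism class contains at most $N^{v(H)}$ graphs. By (5) and Proposition 1(a), $\|\mathcal E\|=O(N^s)$. This proves the claim for even $s$.

Let $s$ be odd. Let $\mathcal E_0$ be the part of $\mathcal E$ with $|H|<J$, which has bounded norm. Put $\mathcal D_\kappa=\sum_{b\text{ long}}D(b)\partial_b$. This operator is linear in the vector $\kappa=(\kappa_q)$, indexed by even $q$ with $J+2\le q<2J$. Since $\partial_b\partial_{b'}=0$ when $b$ and $b'$ share an edge, Proposition 1(b) says that
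$$\mathcal E=\frac1{s!}\,\mathcal E_0\mathcal D_\kappa^s+O(N^{s-1})\tag{6}$$
in operator norm. It suffices to prove $\|\mathcal D_\kappa^sQ\|=O(N^{s-1})$. We do so by testing $Q$ on two matrices with opposite cumulants.

Apply Lemma 1 to the measures $(1+\sum c_qU_q)\sigma$, where the $c_q$ are small, $q$ runs over the same indices, and the $U_q$ are the monic orthonormal polynomials of $\sigma$. The map from $(c_q)$ to the corresponding free cumulants is polynomial and triangular with unit diagonal. Hence every sufficiently small vector $\kappa'$ arises from an admissible polynomial. Let $\mathbf A^\pm$ be resampled matrices with vectors $\pm\kappa'$.

For $0<\theta\le1/2$, define
$$R_\pm(\mathbf B)=\mathbb EQ(\theta\mathbf A^\pm+\mathbf B/2).$$
A multilinear polynomial that is nonnegative on the vertices of a cube is nonnegative on the whole cube. Thus $R_\pm\ge0$ on $S_N$. Put $\kappa''_q=\theta^q\kappa'_q$ and $P=\mathcal D^s_{\kappa''}Q/s!$. Multiply the coefficient of each $\partial_H$ in (6) by $\theta^{|H|}$. Since $s$ is odd, we obtain
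$$R_\pm(\mathbf B)=\pm P(\mathbf B/2)+E_\pm(\mathbf B),\qquad\|E_\pm\|\le C\theta\|P\|+CN^{s-1},$$
with $C$ independent of $\theta$. By (1),
$$2^{-k}\|P\|-\|E_+\|\le\|R_+\|\le e^k\big(R_+(0)+R_-(0)\big)\le e^k\big(\|E_+\|+\|E_-\|\big).$$
For a small fixed $\theta$, this yields $\|P\|=O(N^{s-1})$.

Choose finitely many small vectors $\kappa'$ whose $s$-th tensor powers span the symmetric tensors, and one $\theta$ that works for all of them. The tensor powers of the corresponding vectors $\kappa''$ also span. Hence $\mathcal D^s_\kappa$ is a linear combination of the operators $\mathcal D^s_{\kappa''}$ with coefficients independent of $N$, and the required bound follows. ∎

*Proof of Theorem 2.* Take $J=\lceil2/((1+\eta)\varepsilon)\rceil$. If $C_0$ is large and $\varepsilon_0$ is small, Proposition 2 provides a resampled matrix and a number $\varepsilon'>\varepsilon$ with $\liminf\mathbb E\Delta(\mathbf A)>\varepsilon'$. Since $\Delta\le1$, the probability $\mathbb P[\Delta(\mathbf A)>\varepsilon']$ is bounded away from zero.

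Let $\Lambda=CN^{2\lfloor k/(2J)\rfloor}$ be the factor in Proposition 3. The functional
$$Q\mapsto Q(0)-\Lambda^{-1}\mathbb EQ(\mathbf A)$$
is nonnegative on nonnegative polynomials of degree at most $k$. By Farkas' lemma, it is represented on polynomials of degree at most $k$ by a nonnegative measure on $S_N$. Adding $\Lambda^{-1}$ times the law of $\mathbf A$ gives an exactly $k$-wise independent distribution of fair signs. Under it,
$$\mathbb P[\Delta>\varepsilon']=\Omega(\Lambda^{-1})=\Omega\big(N^{-2\lfloor(1+\eta)k\varepsilon/4\rfloor}\big).$$

It remains to obtain a uniform measure on a set, as Definition 1 requires. Carry out the above in dimension $N'=N-\lceil2\log_2N\rceil$, and average over simultaneous permutations of rows and columns. For invariant distributions, $k$-wise independence amounts to $O_k(1)$ linear equations on the weights of the orbits, one for each isomorphism class of monomials. Their coefficients are integers of size at most $N^{2k}$.

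Choose a vertex of the resulting polytope that maximizes $\mathbb P[\Delta>\varepsilon']$. By Cramer's rule, its weights have a common denominator of size $N^{O_k(1)}$. The distribution is therefore uniform on a list of $M\le N^{O_k(1)}N!$ matrices, possibly with repetitions.

An $N\times N$ matrix has $n\ge\frac32N\log_2N$ further free entries. A punctured dual BCH code of length $n$ and size $N^{O_k(1)}$ is $k$-wise independent [2, Section IV], and so is each of its cosets. There are more than $M$ cosets. Assign a different coset to each item of the list, and border that item with every word of its coset, written in signs. The resulting matrices are distinct and form a $k$-independent pseudo-Wigner ensemble. By interlacing, the bordering and the change of scaling alter $\Delta$ by $O(\log N/N)$, which is eventually smaller than $\varepsilon'-\varepsilon$. ∎

## VI. Conclusions

For fixed order of independence and fixed small precision, the worst-case failure probability of pseudo-Wigner ensembles follows the staircase $N^{-2\lfloor k\varepsilon/4\rfloor}$, with the positions of the steps determined up to a factor tending to one as $\varepsilon\to0$. We have not tracked the dependence of the constants on $k$ and $\varepsilon$, so the range $k\asymp\log N$ considered in [2] is not covered. Our extremal ensembles come from duality and are not claimed to be linear codes. Dual BCH ensembles may do better than the worst case, but a proof would have to use more than their order of independence.

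## Appendix A

*Proof of Theorem 1.* Let $n$ be even, $d=\lceil n^{4/5}\rceil$ and $J=n+2d$. Fix $x_0=2\cos\theta_0$ with $0<\theta_0<\pi$, and let $I$ be the arc $(-\theta_0,\theta_0)$.

Selberg's polynomials [13, Chapter 1] are $2\pi$-periodic trigonometric polynomials $S^-\le1_I\le S^+$ of degree at most $n$, such that $|S^\pm-1_I|$ has mean $1/(n+1)$. After symmetrization, $S^\pm(\theta)=p^\pm(2\cos\theta)$ for polynomials $p^\pm$ of degree at most $n$. The difference $S^+-S^-$ is nonnegative with mean $2/(n+1)$, so it is at most $2(2n+1)/(n+1)\le4$. Hence $|p^\pm|\le5$ on $[-2,2]$.

Outside this interval, Chebyshev's extremal inequality gives $|p^\pm(x)|\le5C_n(x/2)$, where $C_n$ is the Chebyshev polynomial of the first kind. Therefore
$$P^\pm(x)=p^\pm(x)\pm6(x/2)^{2d}\big(1+C_n(x/2)\big)$$
satisfy $P^-\le1_{(x_0,\infty)}\le P^+$ on all of $\mathbb R$. They have degree at most $J$, and their coefficients are bounded uniformly in $x_0$.

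The law $\sigma$ is the image of $2\sin^2\theta\,d\theta/(2\pi)$, and $\int(x/2)^{2d}d\sigma\le d^{-3/2}$. Integrating $P^\pm$ gives
$$\Delta(\mathbf A)\le\frac2{n+1}+12d^{-3/2}+O_J\Big(\max_{l\le J}|m_l(\mu_{\mathbf A})-m_l(\sigma)|\Big).$$
Thresholds outside $(-2,2)$ are covered by monotonicity of the distribution functions. Take the least even $n$ for which the first two terms sum to less than $\varepsilon$. Then $J=(2/\varepsilon)(1+O(\varepsilon^{1/5}))$.

Put $\gamma=\lfloor k/(2J)\rfloor$. For $l\le J$, the function $(m_l(\mu_{\mathbf A})-m_l(\sigma))^{2\gamma}$ has degree at most $k$. Its mean is therefore the same as for independent signs, namely $O(N^{-2\gamma})$ [1, proofs of Lemma 2.1.6 and Theorem 2.1.31]. Markov's inequality and a union bound give $p_N(k,\varepsilon)=O(N^{-2\gamma})$. Finally, $\gamma\ge\lfloor(1-\eta)k\varepsilon/4\rfloor$ for small $\varepsilon$. ∎

## Appendix B

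*Proof of Lemma 1.* The trace of a Haar element of $SU(2)$ has law $\sigma$, and the functions $U_l(\operatorname{Tr}\cdot)$ are the irreducible characters. In the basis $U_0,\dots,U_m$, the quadratic form $\phi\mapsto\tau(x\phi^2)$ is given by the adjacency matrix of a path. Its top eigenvector is a polynomial $\phi$ of degree $m$ with $\tau(\phi^2)=1$ and $\tau(x\phi^2)=2\rho$. This is the analogue of the Fejér–Korovkin kernel.

Take independent $G,G'\in SU(2)$ such that $Y=\operatorname{Tr}G$ has law $\nu$ and $G'$ has density $\phi(\operatorname{Tr}G')^2$. Put $X=\operatorname{Tr}(GG')$. Schur's lemma gives
$$\mathbb E[U_l(X)\mid Y]=\lambda_lU_l(Y),\qquad\lambda_l=\frac{\tau(U_l\phi^2)}{l+1}.\tag{7}$$
Here $\lambda_1=\rho$, and $\lambda_l=0$ for $l>J$. Thus $(X,Y)$ has the polynomial density $\sum_l\lambda_lU_l(x)U_l(y)$ with respect to $\sigma\otimes\nu$. It follows that $X$ has law $\sigma$, and that $(-X,-Y)$ has the same law as $(X,Y)$. Since $\nu$ has infinite support, no nonzero polynomial in $(X,Y)$ vanishes almost surely.

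Divide $[0,2]$ into short intervals. On each interval $I$, choose a map that sends $\sigma|_I$ to the measure $\mathbb P[X\in I,Y\in\cdot\,]$. Extend the resulting function oddly, and approximate it by an odd polynomial in $L^n(\sigma)$. Refining the intervals and the approximation, we obtain odd polynomials $T_n$ with
$$\tau(x^aT_n^b)\to\mathbb E[X^aY^b]\qquad\text{for all }a,b.$$

We now make finitely many of these moments exact. Let $\mathcal I$ be the set of $(a,b)$ with $0\le a\le2$, $1\le b\le2J$ and $a+b$ even. Consider the odd polynomials
$$T=T_n+\sum_{(a,b)\in\mathcal I}z_{ab}\,x^aT_n^{b-1}.$$
The maps $z\mapsto(\tau(x^aT^b))_{\mathcal I}$ are polynomial of bounded degree, and their coefficients converge as $n\to\infty$. Up to positive row factors, the Jacobian of the limit at $z=0$ is the Gram matrix of the variables $X^aY^{b-1}$, so it is invertible. By the inverse function theorem, for large $n$ there are $z=z_n\to0$ such that
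$$\tau(x^aT^b)=\mathbb E[X^aY^b]\qquad(a\le2,\ b\le2J).\tag{8}$$
For odd $a+b$, both sides vanish by symmetry. All moments of these polynomials converge to those of $\nu$, so their laws converge weakly to $\nu$.

It remains to check admissibility. By (7) and (8), $\tau(T^2)=1$ and $\tau(xT)=\rho$. Also $\kappa(T^{[q]})=0$ for $3\le q\le J+1$. The cumulant $\kappa(p,T^{[j]})$ depends on $p$ only through $\tau(pT^b)$ for $b\le j$. Hence (7) and (8) give, for $1\le j<J$,
$$\kappa(x,T^{[j]})=\rho\,\kappa(T^{[j+1]}),\qquad\kappa(x^2,T^{[j]})=\lambda_2\,\kappa(T^2,T^{[j]}).$$
The first identity also holds for $j=J$. By cyclic invariance and the invariance of these cumulants under reversal, it gives all the conditions in (4) that contain at most one $x$. For $3\le j<J$ and $p\in\{x,T\}$, the sum in (2) then vanishes. The second identity becomes $\kappa(x,x,T^{[j]})=\lambda_2\kappa(T^{[j+2]})=0$. ∎

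## Appendix C

We prove Proposition 1 by expanding $\mathbb E\chi_H(\mathbf A)=\mathbb E\prod_{f\in H}g(\xi_f,Y_f)$ in cumulants.

Fix a set $S\supseteq V(H)$ of bounded size, and call a pair *inner* if both its vertices lie in $S$. Let $\mathbb E^\circ$ denote expectation in the model where the inner entries of $\boldsymbol\Xi$ are replaced by independent standard normal variables.

A *leg* is an inner pair $f$ with a label $p\in\{x,u,cT\}$. It stands for the variable $W_f[p]$. A collection $B$ of legs is viewed as a multigraph, in which two parallel legs form a cycle of length two. Let $K(B)$ be the classical joint cumulant of its variables under $\mathbb E^\circ$.

The appearance of free cumulants in part (iii) below is familiar for invariant ensembles [14]. Part (iv) is related to the variance formula for diagonal entries of functions of Wigner matrices [15].

**Lemma 3.** *Let $B$ have $q$ legs.*

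*(i) $K(B)=0$ unless $q$ and all degrees of $B$ are even. Moreover, $|K(B)|\le(Cq)^{Cq}N^{1-q/2}$, with $C$ independent of $q$ and $N$.*

*For fixed $q$, we also have:*

*(ii) If $B$ is disconnected, then $K(B)=O(N^{-q/2})$.*

*(iii) If $B$ is a cycle with successive labels $p_1,\dots,p_q$, then*
$$N^{q/2-1}K(B)=\kappa(p_1,\dots,p_q)+O(1/N).$$

*(iv) If $B$ is a figure-eight whose lobes, read from the common vertex, have label sequences $\mathbf p$ and $\mathbf p'$, then*
$$\begin{aligned}N^{q/2-1}K(B)={}&\kappa(\mathbf p,\mathbf p')+\kappa(\mathbf p,\overline{\mathbf p'})-2\kappa(x,\mathbf p)\kappa(x,\mathbf p')\\&-2\kappa(x,x,\mathbf p)\kappa(x,x,\mathbf p')+O(1/N),\end{aligned}$$
*where the bar denotes reversal.*

*Proof.* By multilinearity, we may take the labels to be $x^{l_1},\dots,x^{l_q}$, with the $l_i$ odd and bounded. Put $L=\sum l_i$. Then
$$K(B)=N^{(q-L)/2}\sum_{\gamma_1,\dots,\gamma_q}\operatorname{cum}(\xi_{\gamma_1},\dots,\xi_{\gamma_q}),$$
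where $\gamma_i$ is a loopless walk of $l_i$ steps between the ends of the $i$-th leg, and $\xi_\gamma$ is the product of the entries along $\gamma$. In a nonzero term, each edge is used an even number of times in total. This gives the parity statements.

(i) Let $n$ be the number of vertices outside $S$ visited in a nonzero term. We claim that
$$n\le L/2+1-q.\tag{9}$$
The number of patterns of walks and the size of each cumulant are both at most $(Cq)^{Cq}$, so (9) implies (i).

The Leonov–Shiryaev formula [16] writes a cumulant of products as a sum of products of cumulants, over those partitions of the factors that connect all the products. So there is a partition of the $L$ steps that connects all the walks, in which every class has even size and lies on a single edge. Classes on inner edges have size two, because these entries are Gaussian.

Refine this partition to a pairing. Take $q$ disjoint paths of lengths $l_i$, and glue the paired steps as they coincide in the walks. This gives a graph $\widetilde G$ with $L/2$ edges and, say, $r$ components, which maps onto the union of the walks.

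Each end of a step is glued to exactly one other. A vertex of $\widetilde G$ is therefore either a *chain* of path vertices that contains exactly two path endpoints, or a *ring* that contains none. There are exactly $q$ chains, and they map into $S$. So there are at most $L/2+r-q$ rings.

Form a bipartite multigraph on the $r$ components and the $n$ outside vertices, with one edge for each ring over an outside vertex. The components are linked by classes of size at least four, and each such class lies on an edge with an end outside $S$. Hence this multigraph is connected and has at least $n+r-1$ edges. This proves (9).

(ii) Suppose that equality holds in (9). Then every component of $\widetilde G$ is a tree, no ring maps into $S$, and the bipartite multigraph is a tree.

Joining the two path endpoints in each chain arranges the paths into polygons whose sides are glued in pairs. Each component of $\widetilde G$ is thereby embedded in a closed surface, with these polygons as faces. By Euler's formula, a tree has only one face. So the legs belonging to one component form a connected subgraph of $B$.

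Two linked components cover a common edge. Its ends cannot both lie outside $S$, since the bipartite multigraph has no cycle. Both components therefore have a chain over the same vertex of $S$, and so both have a leg ending there. It follows that $B$ is connected. For disconnected $B$, inequality (9) is thus strict, which proves (ii).

(iii) No nonempty proper subgraph of a cycle has all degrees even, so $K(B)$ equals the joint moment. The walks concatenate to a closed walk. When (9) is an equality, this walk visits $L/2+1$ vertices. It is then the contour of a tree and has expectation one.

Such contours correspond to non-crossing pairings of the steps. Call the $q$ endpoints of the legs *marked*. Two marked vertices coincide exactly when the steps between them are paired among themselves. Thus the marked vertices are distinct exactly when the pairing connects the $q$ intervals. The number of these pairings is $\kappa(x^{l_1},\dots,x^{l_q})$.

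(iv) The only nonempty proper subgraphs with all degrees even are the lobes. So $K(B)$ is the covariance of the products along the two lobes. Each lobe gives a closed walk from the common vertex $w$, and the two walks must share an edge. In a leading term they visit at least $L/2$ vertices.

A closed walk crosses every bridge an even number of times. This leaves two possibilities, each with exactly $L/2$ vertices.

1. The union is unicyclic, each edge is used twice, and each walk goes once around the cycle. The covariance is $1$.
2. The union is a tree, one edge is used twice by each walk, and every other edge is used twice in total. The covariance is $\operatorname{var}(\xi^2)$ for the shared entry $\xi$. This is $2$ if the edge is inner and $0$ otherwise.

No other edges are shared, so the shared cycle or edge contains $w$.

Now consider the tree contours counted by $\kappa(\mathbf p,\mathbf p')$ and by $\kappa(\mathbf p,\overline{\mathbf p'})$. Each has two marked copies of $w$, joined by a path that we call the spine. Identify these two copies. Spines of length at least three produce each configuration of the first kind exactly once. Spines of length two with a marked middle vertex produce each configuration of the second kind with an inner shared edge exactly twice, once for each orientation.

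The remaining contours must be subtracted. Their spine has length one, or has length two and an unmarked middle vertex. Close each lobe separately by one-step legs along the spine. This shows that, for each orientation, the numbers of such contours are $\kappa(x,\mathbf p)\kappa(x,\mathbf p')$ and $\kappa(x,x,\mathbf p)\kappa(x,x,\mathbf p')$, respectively. ∎

Let $g_f=g$ for $f\in H$, and $g_f=1$ for the other inner pairs. With $\xi$ a fair sign independent of $Z$, put
$$\Gamma_f(i,j)=\frac{\mathbb E[g_f(\xi,Z)h_i(\xi)h_j(Z)]}{i!\,j!}.$$
Below, $\mathbf m$ and $\mathbf n$ are multi-indices over the inner pairs, and $h_{\mathbf m}$, $h_{\mathbf n}$ are the corresponding products of Hermite polynomials.

**Lemma 4.** *For every fixed $R$,*
$$\mathbb E\chi_H(\mathbf A)=\sum_{|\mathbf m|+|\mathbf n|\le R}\ \prod_f\Gamma_f(m_f,n_f)\ \mathbb E^\circ[h_{\mathbf m}(\xi)h_{\mathbf n}(Y)]+O(N^{-R/5}).\tag{10}$$
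*Place $m_f$ legs labelled $x$ and $n_f$ legs labelled $u$ on each $f$. Then*
$$\mathbb E^\circ[h_{\mathbf m}(\xi)h_{\mathbf n}(Y)]=\sum_\pi\prod_{B\in\pi}\widetilde K(B),\tag{11}$$
*where $\pi$ runs over the partitions of these legs. Here $\widetilde K(B)=K(B)$, except that $\widetilde K(B)=O(1/N)$ when $B$ consists of two parallel legs.*

*Proof.* By Lemma 3, the vector $\mathbf V=(\xi_f,Y_f)_f$ is centered under $\mathbb E^\circ$, with covariance $\mathbf I+O(1/N)$. Expanding $\mathbb E^\circ\exp(\mathbf z\cdot\mathbf V-\mathbf z\cdot\mathbf z/2)$ as a formal series gives (11), with the identity subtracted from the covariance.

A block of $q$ legs is at most $(Cq)^{Cq}N^{-q/4}$ in absolute value. Consequently, for large $N$,
$$\big|\mathbb E^\circ[h_{\mathbf m}(\xi)h_{\mathbf n}(Y)]\big|\le N^{-(|\mathbf m|+|\mathbf n|)/5}\qquad\text{if }|\mathbf m|+|\mathbf n|=O(\log N).\tag{12}$$

The product $\prod_{f\in H}g(\xi_f,Y_f)$ is a fixed finite linear combination of terms $\chi_F(\boldsymbol\Xi)e^{i\omega\cdot Y}$, with $F\subseteq H$ and real $\omega$. We treat one such term. Expand the polynomial $h_{\mathbf n}(Y)$ in Hermite polynomials of the inner entries. This gives the exact identity
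$$M_{\mathbf n}:=\mathbb E[\chi_Fh_{\mathbf n}(Y)]=\sum_{|\mathbf m|\le|\mathbf n|\deg u}\frac{\mathbb E[\chi_Fh_{\mathbf m}(\xi)]}{\mathbf m!}\,\mathbb E^\circ[h_{\mathbf m}(\xi)h_{\mathbf n}(Y)].\tag{13}$$
The fractions are uniformly bounded, since $h_j(\pm1)/j!$ are the Taylor coefficients of the entire functions $e^{\pm z-z^2/2}$.

Put $q=2\lceil\log N\rceil$ and
$$\psi_F(z)=e^{-z^2|\omega|^2/2}\sum_{|\mathbf n|\le q}\frac{(iz\omega)^{\mathbf n}}{\mathbf n!}M_{\mathbf n}.$$
By (12) and (13), $\psi_F$ is bounded on the disc $|z|\le e^R$, uniformly in $N$. Its $j$-th Taylor coefficient is therefore $O(e^{-Rj})$.

Up to order $q$, these coefficients coincide with those of $\mathbb E[\chi_Fe^{iz\omega\cdot Y}]$. At $z=1$, the Taylor remainder of the latter function after order $q-1$ is at most $\mathbb E(\omega\cdot Y)^q/q!$. This is the modulus of the $q$-th coefficient of $\psi_\emptyset$. Hence
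$$\mathbb E[\chi_Fe^{i\omega\cdot Y}]=\psi_F(1)+O(N^{-2R}).$$
Insert (13), discard the terms with $|\mathbf m|+|\mathbf n|>R$ by (12), and use $\mathbb E[e^{i\omega Z}h_j(Z)]=(i\omega)^je^{-\omega^2/2}$. This gives (10). ∎

*Proof of Proposition 1.* Take $S=V(H)$, and take $R$ so large that the error in (10) is negligible in all the estimates below.

For $f\in H$, the coefficient $\Gamma_f(i,j)$ vanishes unless $i+j$ is odd. Moreover, $\Gamma_f(1,0)=\alpha$ and $\Gamma_f(0,1)=\beta$. We combine these two terms into a single *ordinary* leg with label $\alpha x+\beta u=cT$. For $f\notin H$ we have $\Gamma_f(0,0)=1$, and the other coefficients vanish unless $j=0$ and $i\ge4$.

Call a pair carrying at least three legs *special*, and call its legs special as well. Every leg is either ordinary or special. By (10) and (11), $\mathbb E\chi_H(\mathbf A)$ is, up to the negligible error, a finite sum with bounded coefficients over *diagrams*. A diagram is a choice of legs together with a partition of them into blocks, and its value is $\prod\widetilde K(B)$.

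**(a)** For a block $B$, define $a(B)$ as follows.

- $a(B)=1$ if $B$ is a cycle of length at least four whose leading coefficient in Lemma 3(iii) is nonzero.
- $a(B)=1/2$ if $B$ is a figure-eight whose leading coefficient in Lemma 3(iv) is nonzero.
- $a(B)=0$ otherwise.

A connected multigraph with even degrees that is neither a cycle nor a figure-eight has at least $v(B)+2$ edges. So Lemmas 3 and 4 give $\widetilde K(B)=O(N^{a(B)-v(B)/2})$ in every case. A diagram is therefore $O(N^{\ell-v(H)/2})$, where its *level* is
$$\ell=\sum_Ba(B)-\frac12\sum_{v\in S}(d_v-1),$$
and $d_v\ge1$ is the number of blocks containing $v$.

Call a block *plain* if all its legs are ordinary. By (4), a plain block with $a(B)>0$ has at least $J$ legs.

For a block that is not plain, let $V^*(B)$ be the set of endpoints of its special legs, and put
$$w(B)=|V^*(B)|\ge2,\qquad\phi(B)=1-\frac{2a(B)}{w(B)}\ge0.$$
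Suppose that $B$ contains $j\ge1$ legs on a special pair. We claim that
$$\phi(B)\ge\frac{\min(j,3)}3,\tag{14}$$
unless $w(B)=2$ and $B$ has at least $J$ ordinary legs. We call a block violating (14) *exceptional*, and we claim that it violates (14) by at most $1/3$.

- If $j\ge3$, then $B$ is neither a cycle nor a figure-eight, so $\phi(B)=1$.
- If $j=2$, then $a(B)\le1/2$, and (14) can fail only when $a(B)=1/2$ and $w(B)=2$. In that case $\phi(B)=1/2$. The two special legs form one lobe, and the other lobe consists of at least three ordinary legs. If it had fewer than $J$ legs, every term in Lemma 3(iv) would vanish by (4).
- If $j=1$, then (14) can fail only when $a(B)=1$ and $w(B)=2$. Then $B$ is a cycle with exactly one special leg. Its coefficient is a multiple of $\kappa(p,T^{[q-1]})$ with $p\in\{x,u\}$, so $q-1\ge J$ by (4).

Here we used that $u$ is a linear combination of $x$ and $T$. This proves the claims.

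Let $V^*$ be the set of endpoints of special pairs, and let $E$ be the number of exceptional blocks. Each $v\in V^*$ lies on a pair with at least three legs. By (14),
$$\sum_{B:\,v\in V^*(B)}\phi(B)\ge1-\tfrac13\,\#\{B\text{ exceptional}:v\in V^*(B)\}.$$
Summing over $v\in V^*$ gives
$$\sum_{B\text{ not plain}}\big(w(B)-2a(B)\big)\ge|V^*|-\tfrac23E.$$
On the other hand,
$$\sum_{v\in S}(d_v-1)\ge\sum_{B\text{ not plain}}w(B)+\sum_{B\text{ plain}}|V(B)\cap V^*|-|V^*|.$$
Together, these inequalities give
$$\ell\le\sum_{B\text{ plain}}\Big(a(B)-\tfrac12|V(B)\cap V^*|\Big)+\frac E3.\tag{15}$$

Let $P$ be the number of plain blocks with $a(B)>0$. These blocks and the exceptional ones each use at least $J$ ordinary legs, and ordinary legs are distinct edges of $H$. Hence $P+E\le s$, and $\ell\le P+E/3\le s$. This proves (a).

**(b)** If $P\le s-1$, then $\ell\le s-2/3$. Since $2\ell$ is an integer, $\ell\le s-1$. Up to the allowed error, we may therefore keep only the diagrams that contain $s$ long plain blocks $b_1,\dots,b_s$. The graph $H'=H\setminus\bigcup b_i$ has fewer than $J$ edges, so these blocks are determined by the diagram.

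Fix $b_1,\dots,b_s$, and expand $\prod K(b_i)\cdot\mathbb E\chi_{H'}(\mathbf A)$ by Lemma 4 with the same set $S$. Up to negligible terms from the truncation, this produces exactly the diagrams of $H$ containing these blocks, together with extra terms in which a special pair is an edge of some $b_i$.

The proof of (15) applies unchanged to the extra terms. In them, $E=0$, only the $b_i$ can be plain blocks with $a>0$, and some $b_i$ has two vertices in $V^*$. So their level is at most $s-1$.

Finally, $K(b_i)=D(b_i)+O(N^{-v(b_i)/2})$. For a cycle, this is Lemma 3(iii). A long figure-eight has a lobe with at least three and fewer than $J$ edges, so the two products in Lemma 3(iv) vanish by (4). Since $D(b_i)=O(N^{1-v(b_i)/2})$ and $\mathbb E\chi_{H'}(\mathbf A)=O(N^{-v(H')/2})$, replacing each $K(b_i)$ by $D(b_i)$ costs $O(N^{s-1-v(H)/2})$. This proves (b).

**(c)** Let $H$ be any fixed graph, and let $\operatorname{rk}H$ be the dimension of its binary cycle space. A diagram with $M$ legs, and with $b$ blocks of at least four legs, is $O(N^{b-M/2})$.

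Suppose that it has $n_1$ special pairs in $H$, carrying $M_1\ge3n_1$ legs, and $n_2$ special pairs outside $H$, carrying $M_2\ge4n_2$ legs. Then $M=|H|-n_1+M_1+M_2$.

Each block containing an ordinary leg has an edge used by no other block. Modulo two, such blocks are therefore linearly independent in the cycle space of $H$ with the special pairs added. There are at most $\operatorname{rk}H+n_2$ of them. At most $(M_1+M_2)/4$ other blocks have four or more legs. Thus
$$b-\frac M2\le\operatorname{rk}H-\frac{|H|}2+\Big(\frac{n_1}2-\frac{M_1}4\Big)+\Big(n_2-\frac{M_2}4\Big)\le\operatorname{rk}H-\frac{|H|}2.$$

Equality forces $n_1=0$, and forces every special leg to lie in a block of four special legs. Such a block is a fourth cumulant of Gaussian entries and vanishes. So the leading diagrams have no special pairs, and they partition $H$ into $\operatorname{rk}H$ subgraphs with even degrees. This is possible exactly when each edge of $H$ lies on a unique cycle, and then the blocks are these cycles. For such $H$,
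$$\mathbb E\chi_H(\mathbf A)=N^{\operatorname{rk}H-|H|/2}\Big(\prod_{\text{cycles }C\subseteq H}\kappa_{|C|}+o(1)\Big).$$
For all other $H$, the expectation is $o(N^{\operatorname{rk}H-|H|/2})$.

Now expand $\mathbb Em_l(\mu_{\mathbf A})$ over closed walks of length $l$. Walks that use some diagonal entry an odd number of times contribute zero. Consider any other pattern, with $V$ vertices. Let $H$ be the graph of edges used an odd number of times, and let $n'$ be the number of other edges used. The contribution of the pattern is $(1+o(1))N^{V-1-l/2}\,\mathbb E\chi_H(\mathbf A)$, and
$$V-1\le n'+|H|-\operatorname{rk}H,\qquad l\ge2n'+|H|.$$
So the pattern survives in the limit only if its graph is a cactus in which each bridge is traversed twice and each cycle once.

Grouping the steps by bridge or cycle identifies these patterns with the non-crossing partitions of $\{1,\dots,l\}$ without singletons. A block of size two has weight $1$, and a block of size $q\ge3$ has weight $\kappa_q$. By the moment–cumulant formula, the limiting moments are those of the measure with free cumulants $0,1,\kappa_3,\kappa_4,\dots$. Since $\kappa_2=c^2=1-t$, this measure is $\operatorname{law}(cT)\boxplus\sigma_t$. It is compactly supported, so convergence of moments implies weak convergence. ∎
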